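# Optimal-depth application of Cholesky factors with no fill-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frangioni and Gentile proved that a preconditioner supported on a brother-connected tree has a Cholesky factor with no fill-in. Their procedures for computing and applying the factor can take a linear number of consecutive steps. We show that the same factor can be computed and applied in parallel, in exact arithmetic, with only a constant-factor increase in operations and storage.

The result holds for every triangulated graph, with $n$ nodes and clique number $\omega$. The factor is computed in $O(\log^4 n)$ steps. A system is then solved by $O(\log\omega+\alpha(n))$ sparse matrix-vector products, whose total size is linear in the size of the factor; here $\alpha$ is the inverse Ackermann function. For exact solvers of linear size, this number of products is optimal in the worst case over triangulated graphs.

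**Key words:** Min Cost Flow problems, subgraph-based preconditioners, triangulated graphs, parallel Cholesky factorization, linear circuits.

## 1. Introduction

An Interior Point method for the Min Cost Flow problem spends most of its time on systems with matrix $E\Theta E^T$, where $E$ is the node-arc incidence matrix of the network and $\Theta$ is a positive diagonal matrix. When the Conjugate Gradient method is used, a subgraph $S$ supplies the preconditioner
$$M_S=E_S\Theta_SE_S^T. \tag{1}$$
One row of $E_S$, that of the *ground* node, is deleted to make $M_S$ nonsingular. The matrix is factorized once for each $\Theta$, and its inverse is then applied many times.

Frangioni and Gentile [8] introduced the *brother-connected trees* (BCTs). A BCT of depth one is a tree. A BCT of depth at most $h$ is obtained from a rooted tree by placing node-disjoint BCTs of depth at most $h-1$ on sets of brothers. Their main theorem (Theorem 4.3 in the report version) states that, if $S$ is a BCT, then $M_S$ has a Cholesky factor with no fill-in under a suitable ordering. The factorization takes $O(nh^2)$ operations and each solution takes $O(nh)$.

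The class of graphs in this theorem can be enlarged to the triangulated graphs, and no further [18]. Our purpose is to strengthen its conclusion. The absence of fill-in bounds the number of operations, but these may have to be performed one after another: on a path, every ordering without fill-in leads to $\Omega(n)$ consecutive steps.

Let $S$ be any triangulated graph, with clique number $\omega$. Let $\nu$ be the number of entries of its no-fill factor, and let $W$ be the usual operation count of the factorization. We prove the following, in exact arithmetic.

- Systems can be solved by $O(\log\omega+\alpha(n))$ sparse matrix-vector products with $O(\nu)$ coefficients in total (Theorem 4.3 below). For a BCT of depth $h$, this is $O(\log h+\alpha(n))$ products.
- The no-fill factor itself, and all these coefficients, can be computed with $O(W)$ operations in $O(\log^4 n)$ parallel steps (Theorem 5.2).
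- In the worst case over triangulated graphs, every exact linear solver with $O(\nu)$ coefficients needs $\Omega(\log\omega+\alpha(n))$ products, whether or not it comes from an elimination ordering (Corollary 6.5).

The constants in the upper bounds are absolute. Since the filled graph of any ordering is triangulated, the upper bounds apply to every sparse Cholesky factorization, with its prescribed ordering.

Section 2 fixes the notation and Section 3 reviews earlier approaches. Section 4 constructs the solver, and Section 5 shows how to compute the factor. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Cholesky factors and linear circuits

From now on, the parameters of $S$ refer to the graph left after deleting the ground node. Its node set is $N=\{1,\dots,n\}$. Let $\beta(v)$ consist of $v$ and its neighbours larger than $v$. The ordering is *perfect* if every $\beta(v)$ is a clique, and $S$ is *triangulated* exactly when it has a perfect ordering [18]. We fix one.

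Let $M$ be any symmetric positive definite matrix whose off-diagonal nonzeros lie on arcs of $S$. Then $M=LDL^T$, with $D$ diagonal, $L$ unit lower triangular, and column $v$ of $L$ supported on $\beta(v)$. Put
$$k_v=|\beta(v)|,\qquad \nu=\sum_vk_v,\qquad W=\sum_vk_v^2,\qquad \omega=\max_vk_v .$$
For a BCT of depth $h$ we have $\omega\le h+1$.

Connected components can be treated separately, so in the constructions we assume that $S$ is connected. In the *elimination tree* $T$, the father of $v$ is the smallest node of $\beta(v)\setminus\{v\}$. Write $T_v$ for the subtree rooted at $v$. We use the following standard facts [12].

- **(T1)** The nodes of $\beta(v)\setminus\{v\}$ are ancestors of $v$ and belong to $\beta(f)$, where $f$ is the father of $v$. In particular, $k_f\ge k_v-1$.
- **(T2)** For each $x$, the set $T(x)=\{u:x\in\beta(u)\}$ is connected in $T$. If $x$ and $y$ are adjacent, then $T(x)$ and $T(y)$ intersect.

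Let $\kappa(x)$ be the size of a largest clique containing $x$. Then
$$\sum_x\kappa(x)\le2\nu,\qquad \sum_x\kappa(x)^2\le3W. \tag{2}$$
Indeed, the two sums are at most the numbers of ordered pairs and of ordered triples, with repetitions, that lie in a clique. Each such tuple lies in $\beta(v)$, where $v$ is its smallest member.

**Definition 2.1.** A *linear circuit* is an acyclic directed graph with a real coefficient on each arc, or *wire*. Its inputs are sources and its outputs are sinks. Each non-input node computes the linear combination of its predecessors given by these coefficients. The *size* is the number of wires, and the *depth* is the length of a longest path.

Thus a circuit of depth $q$ and size $s$ is a sequence of $q$ sparse matrix-vector products with $s$ coefficients in total. Each product may read all earlier results.

Finally, let $g_0(\ell)=\lfloor \ell/2\rfloor$, and define
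$$g_{j+1}(1)=0,\qquad g_{j+1}(\ell)=1+g_{j+1}(g_j(\ell))\quad(\ell\ge2).$$
We have $1\le g_j(\ell)\le \ell/2$ for $\ell\ge2$. The function $g_1$ is the integer logarithm and $g_2$ is an iterated logarithm. The inverse Ackermann function is $\alpha(n)=\min\{j\ge1:g_j(n)\le2\}$.

## 3. Parallel methods for sparse factors

The *partitioned inverse* method [2] writes $L^{-1}$ as a product of factors that fit in the pattern of $L$. Peyton, Pothen and Yuan [15] minimize the number of factors over perfect orderings of a triangulated graph. On a path, however, each factor moves information across only one arc, so $\Omega(n)$ factors are needed.

Other methods change the ordering. Pan and Reif [14] obtain polylogarithmic time by nested dissection, at a cost governed by the separators of the graph. The closest predecessor of our work is by Bornstein, Maggs, Miller and Ravi [3]. They reorder any triangulated graph so that the factor has $O(\nu)$ entries, the work is $O(W)$, and the elimination height is within $O(\log^3n)$ of the minimum. We attain the same orders of size and work, recover the original no-fill factor, and determine the optimal number of products per solution.

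Inverse Ackermann bounds for products along paths and trees are due to Yao [21], Chazelle [5], and Alon and Schieber [1]. Chaudhuri and Zaroliagis [4] carry them over to graphs of bounded treewidth. Applied directly to $T$, this technique gives a circuit of size $O(n\omega^2)$, which can be far larger than $\nu$. The difficulty addressed in Section 4 is to pay for each clique according to its own size.

For diagonally dominant matrices, Lee, Peng and Spielman [11] obtain *approximate* solvers of linear size and small depth. Our upper bounds are exact and do not need diagonal dominance. Our lower bounds concern exact solvers only.

## 4. Solvers of linear size and small depth

We first eliminate nodes in rounds, leaving each clique untouched until the scale of the round reaches its size. After about $\log\omega$ rounds, so few nodes remain that the technique for trees becomes affordable.

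### 4.1. A hierarchy of separators

Call a set of nodes of $T$ *closed* if it contains the lowest common ancestor of any two of its members. The closure of a set of $s$ nodes has at most $2s$ nodes.

**Lemma 4.1.** Let $\rho\ge2$ be an integer and put $r_i=\rho^i$. There are sets $N=X_0\supseteq X_1\supseteq\cdots$ such that:

1. for $i\ge1$, each connected component of $S-X_i$ contains fewer than $2\rho^2r_i$ nodes of $X_{i-1}$ and has at most $2\min\{r_i,\omega\}$ neighbours in $X_i$;
2. $\sum_ir_i|X_i|=O(\nu)$ and $\sum_ir_i^2|X_i|=O(W)$, with absolute constants.

**Proof:** We construct closed sets $N=R_0\supseteq R_1\supseteq\cdots$, where $R_i$ contains every $v$ with $k_v>r_i$, and we put
$$X_i=\bigcup_{u\in R_i}\beta(u).$$
Suppose that $R_{i-1}$ is given, and write $r=r_i$ and $\tau=2\rho^2r$.

*Construction.* For each $x\in X_{i-1}$, place a token on some node of $T(x)\cap R_{i-1}$. Scan the nodes in increasing order. Whenever $T_v$ holds at least $\tau$ remaining tokens, select $v$ and discard these tokens.

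The set $\Gamma$ of selected nodes has size at most $|X_{i-1}|/\tau$. Each component of $T-\Gamma$ originally held fewer than $\tau$ tokens. A selected node either holds a token or has tokens below two different sons, so $\Gamma\subseteq R_{i-1}$. Let $R_i$ be the closure of $\Gamma\cup\{v:k_v>r\}$. It is contained in $R_{i-1}$.

*Property 1.* Let $C$ be a component of $S-X_i$. For $x\in C$ the set $T(x)$ avoids $R_i$. By (T2), all these sets lie in one component $P$ of $T-R_i$. The tokens of $C\cap X_{i-1}$ were placed in $P$, so there are fewer than $\tau$ of them.

At most two arcs of $T$ join $P$ to $R_i$. One may lead to the father of the top node of $P$. At most one leads to a son, since two such sons would have their lowest common ancestor in $P$.

If $y\in X_i$ is a neighbour of $C$, then $T(y)$ meets both $P$ and $R_i$, so it contains one of these arcs. Hence $y\in\beta(u)$, where $u$ is the endpoint of that arc in $P$. Since $k_u\le\min\{r,\omega\}$, Property 1 follows.

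*Property 2.* Call $v$ *large* if $k_v>r/2$, and let $a_i=|\{x:\kappa(x)>r/2\}|$. The sets $\beta(v)$ of all large nodes together contain at most $a_i$ nodes.

Consider the components of the subforest of $T$ induced by the large nodes, and retain those containing a node with $k_v>r$. By (T1), each retained component has at least $r/2$ nodes. There are therefore at most $2a_i/r$ of them.

Contract each retained component to a point. Contraction preserves lowest common ancestors, so the image of $R_i$ has at most $2(|\Gamma|+2a_i/r)$ nodes. This also bounds the number of nodes of $R_i$ that are not large. Each of those contributes at most $r/2$ nodes to $X_i$. Consequently
$$|X_i|\le a_i+r|\Gamma|+2a_i\le3a_i+\frac{|X_{i-1}|}{2\rho^2}.$$
For $p\in\{1,2\}$ this gives
$$r_i^p|X_i|\le3r_i^pa_i+\tfrac12r_{i-1}^p|X_{i-1}|.$$
A geometric sum gives $\sum_ir_i^pa_i\le2\sum_x(2\kappa(x))^p$. Summing over $i$ and using (2) completes the proof. □

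### 4.2. Recurrences on a forest

Suppose that each node $v$ of a rooted forest has an input vector $c_v$, and that each non-root node has a matrix $A_v$. All dimensions are at most $k$. Consider the recurrence
$$z_w=c_w+\sum_{v\text{ son of }w}A_vz_v. \tag{3}$$
Let $A_{wv}$ be the product of the matrices along the path from $v$ up to $w$. Then $z_w=c_w+y_w$, where $y_w$ is the sum of $A_{wv}c_v$ over the proper descendants $v$ of $w$.

A *block wire* carries a vector and multiplies it by a matrix, so it stands for at most $k^2$ wires. The next lemma adapts the recursion of [1, 5, 21]. We include its proof because each descendant must be counted exactly once.

**Lemma 4.2.** Suppose that the forest has $p$ nodes and at most $\ell$ levels. For every $j\ge0$, the vectors $y_w$ are computed by a circuit of depth at most $2j+1$ with at most $(4j+2)\,p\,g_j(\ell)$ block wires. Its coefficients can be obtained by $O((j+1)\,p\,g_j(\ell))$ matrix multiplications in $O((j+1)\log (2p))$ rounds.

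**Proof:** We use induction on $j$, and within it on $\ell$. For $\ell=1$ no wires are needed. For $j=0$, join every node to all its proper ancestors. This takes at most $p(\ell-1)\le2p\,g_0(\ell)$ block wires.

To pass from $j$ to $j+1$, let $s=g_j(\ell)$. Mark the nodes in a least populated class of levels modulo $s$. There are at most $p/s$ marked nodes. They form a forest under the nearest marked ancestor relation, with path products as its matrices. The circuit has four parts.

1. For marked $u$, compute $c'_u=c_u+\sum_vA_{uv}c_v$, where $v$ ranges over the unmarked nodes whose nearest marked ancestor is $u$. This takes at most $p$ block wires.
2. Apply the circuit of index $j$ to the marked forest with inputs $c'$, obtaining outputs $y'$. This takes at most $(4j+2)p$ block wires, and $z_u=c'_u+y'_u$.
3. For marked $u$, output $y_u=y'_u+\sum_vA_{uv}c_v$, with the same sum as in part 1. This takes at most $p$ block wires.
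4. In parallel with parts 1–3, apply the circuit of index $j+1$ to the forest induced by the unmarked nodes, which has fewer than $s$ levels. For each marked $u$, and each proper ancestor $w$ reached before another marked node, add $A_{wu}c'_u+A_{wu}y'_u$ to the output node of $w$. These additions take at most $2p$ block wires.

A path ending at an unmarked node either has no marked node or has a unique last one. Thus part 4 counts each contribution once. The depth is at most $2j+3$, and the number of block wires is at most
$$(4j+6)\,p\,\bigl(1+g_{j+1}(s)\bigr)=(4j+6)\,p\,g_{j+1}(\ell).$$

The new coefficients are products from nodes to their nearest marked ancestors, and prefix products along paths of total length $O(p)$. Tree contraction [13] computes them with $O(p)$ multiplications in $O(\log(2p))$ rounds. For $j=0$ the coefficients are prefix products as well. Only the call in part 2 has to wait for new coefficients, and it lowers the index. This proves the last claim. □

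### 4.3. The solver

We can now prove the main result.

**Theorem 4.3.** Let $S$ be triangulated and perfectly ordered, and let $M=LDL^T$ be a positive definite matrix supported on $S$. For every integer $\rho\ge2$, both $L^{-1}$ and $M^{-1}$ are computed by linear circuits of
$$\text{size }\ O(\rho^3\nu)\qquad\text{and depth }\ O\!\left(\frac{\log\omega}{\log\rho}+\alpha(n)\right).$$
The wiring does not depend on the entries of $M$ and can be found in polynomial time. For $\rho=2$, the coefficients can be computed from $L$ and $D$ with $O(W)$ operations in $O(\log^3n)$ parallel steps.

**Proof:** Take the sets of Lemma 4.1. Let $L_i$ be the Schur complement of $L$ onto $X_i$, so that $L_0=L$. It exists because every principal submatrix of $L$ is unit triangular.

Expanding the inverse of the eliminated block as a finite geometric series shows that $L_i$ is unit lower triangular. It also shows that an off-diagonal entry $(w,v)$ can be nonzero only if $S$ has an increasing path from $v$ to $w$ whose interior avoids $X_i$. We call such positions *admissible*.

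*One round.* Put $Z=X_{i-1}\setminus X_i$, and partition
$$L_{i-1}=\begin{pmatrix}A&B\\F&H\end{pmatrix}$$
according to $(Z,X_i)$. Then $L_i=H-FA^{-1}B$. The system $L_{i-1}x=b$ is solved by
$$y=A^{-1}b_Z,\qquad b'=b_{X_i}-Fy,\qquad x_{X_i}=L_i^{-1}b',\qquad x_Z=y-(A^{-1}B)x_{X_i}. \tag{4}$$

Suppose that one index of an admissible position of $L_{i-1}$ lies in a component $C$ of $S-X_i$. Then the other lies in $C$ or is a neighbour of $C$. Hence $A$ is block diagonal, with blocks of order less than $2\rho^2r_i$. Each block interacts with at most $2r_i$ columns of $B$ and at most $2r_i$ rows of $F$.

Apart from the application of $L_i^{-1}$, the formulae (4) therefore add three to the depth and use
$$O(\rho^2r_i|X_{i-1}|)=O(\rho^3r_{i-1}|X_{i-1}|)$$
wires. By Lemma 4.1, the total over all rounds is $O(\rho^3\nu)$.

*The remaining system.* Stop at the first $I\ge1$ such that $r_I\ge\omega^2\alpha(n)$. Then
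$$I\le1+\frac{2\log\omega}{\log\rho}+\log_2\alpha(n).$$
Make $X_I$ a forest by joining each node to its nearest proper $T$-ancestor in $X_I$. For $v\in X_I$, let $\Phi(v)$ be the set of its proper ancestors $w$ such that $(w,u)$ is admissible in $L_I$ for some $u\in T_v\cap X_I$.

We claim that $|\Phi(v)|<3\omega$. Take an increasing path from $u$ to $w$ whose interior avoids $X_I$. By (T1), its first node outside $T_v$ lies in $\beta(v)\setminus\{v\}$. If that node is in $X_I$, it is $w$. Otherwise $w$ is a neighbour of the unique component of $S-X_I$ containing the clique $\beta(v)\setminus X_I$. That component has at most $2\omega$ neighbours, which proves the claim.

For the solution of $L_Ix=b$, define a vector $z_v$ on $\{v\}\cup\Phi(v)$ by
$$z_v(v)=x_v,\qquad z_v(w)=-\sum_{u\in (T_v\cap X_I)\setminus\{v\}}(L_I)_{wu}x_u\quad(w\in\Phi(v)).$$
These vectors satisfy (3). The input $c_v$ has entry $b_v$ at $v$ and zeros elsewhere. The vector $A_vz$ has entry $z(w)-(L_I)_{wv}z(v)$ at each $w\in\Phi(v)$ and zeros elsewhere.

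Lemma 4.2, with $\ell=n$ and $j=\alpha(n)$, now gives a circuit for $L_I^{-1}$ of depth $O(\alpha(n))$ and size
$$O(\alpha(n)\,\omega^2|X_I|)=O(r_I|X_I|)=O(\nu).$$
This completes the circuit for $L^{-1}$. Reversing its wires gives a circuit for $L^{-T}$, and hence one for $M^{-1}=L^{-T}D^{-1}L^{-1}$. All the choices made are combinatorial and take polynomial time.

*The coefficients.* Let $\rho=2$. In round $i$, a block of order $a=O(r_i)$ needs one triangular inversion and two matrix products. These take $O(ar_i^2)$ operations in $O(\log^2n)$ steps. There are $O(\log n)$ rounds, and their total cost is $O(\sum_ir_i^2|X_{i-1}|)=O(W)$.

By Lemma 4.2, the remaining system needs
$$O(\alpha(n)\,\omega^3|X_I|)=O(r_I^2|X_I|)=O(W)$$
operations, in $O(\alpha(n)\log^2n)$ steps. □

## 5. Computing the factor

It remains to obtain $L$ itself without following the sequential order. We count the binary operations $+,-,\times,/$, and a parallel step consists of independent operations. The schedule depends only on the ordered graph. It is prepared beforehand in polynomial time, and this preparation is not included in the counts.

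We use one result on dense matrices: a nonsingular real matrix of order $k$ can be inverted with $O(k^3)$ operations in $O(\log^2k)$ steps. Indeed, the algorithm of Preparata and Sarwate [16] has this depth and uses $O(k^{\gamma+1/2})$ operations when matrices are multiplied with exponent $\gamma$, and one may take $\gamma<2.5$ [6].

It follows that a dense $LDL^T$ factorization takes $O(k^3)$ operations in $O(\log^3k)$ steps. One forms the Schur complement of the leading half, and then factorizes that half and its complement concurrently.

The next lemma uses cyclic reduction, with the parity chosen in each round according to cost.

**Lemma 5.1.** Let $P=(v_1,\dots,v_\ell)$ be an upward path in $T$. Let $A$ be a positive definite matrix on $P\cup\beta(v_\ell)$, supported on $S$. From the rows of $A$ indexed by $P$, the first $\ell$ columns and pivots of its factorization can be computed with $O(\sum_{v\in P}k_v^2)$ operations in $O(\log^3n)$ steps.

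**Proof:** *Segments.* Starting from $v_1$, cut $P$ into segments $P_1,\dots,P_s$. End a segment as soon as its length is at least $k_v$ for every node $v$ in it, or when $P$ is exhausted. We have
$$|P_j|^3\le64\sum_{v\in P_j}k_v^2. \tag{5}$$
This is clear for length one. For length $p\ge2$, the first $\lfloor p/2\rfloor$ nodes include some $v$ with $k_v\ge p/2$, since the segment did not end there. By (T1), this node and the next $\lfloor p/4\rfloor$ nodes $u$ all have $k_u\ge p/4$, which proves (5).

Put $B_0=\emptyset$. For $1\le j<s$, put $B_j=\beta(v)\setminus\{v\}$, where $v$ is the last node of $P_j$. Then $|B_j|<|P_j|$. By (T1), $B_j$ contains every later neighbour of $P_1\cup\dots\cup P_j$. It also contains every node of an earlier $B_a$ that lies beyond $P_j$.

*Merging.* For $0\le a<b<s$, let
$$Y(a,b)=(P_{a+1}\cup\dots\cup P_b)\setminus B_a .$$
In the graph of $A$, all outside neighbours of $Y=Y(a,b)$ lie in $J=B_a\cup B_b$. Eliminating $Y$ therefore subtracts from $A$ the matrix
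$$U(a,b)=A_{JY}A_{YY}^{-1}A_{YJ}.$$

For $a<b<c$, the set $Y(a,c)$ is the disjoint union of $Y(a,b)$, $Y(b,c)$ and $Z=B_b\setminus(B_a\cup B_c)$. No arc joins the first two sets. Thus $U(a,c)$ is obtained by adding $U(a,b)$, $U(b,c)$, and the update caused by eliminating $Z$ from $A-U(a,b)-U(b,c)$, and restricting the sum to $B_a\cup B_c$.

The pivot block is positive definite, and only rows of $A$ in $Z\subseteq P$ are read. Such a merge costs $O(|B_a|^3+|B_b|^3+|B_c|^3)$ operations and $O(\log^2n)$ steps. Each initial matrix $U(j-1,j)$ is computed directly, at cost $O(|B_{j-1}|^3+|P_j|^3)$.

*Reduction.* Keep the list $0,1,\dots,s-1$, together with $U(a,b)$ for consecutive members. Give each member $j\ge1$ the weight $|P_j|^3$. In one round, delete either the nonzero members in odd positions or those in even positions, whichever have greater total weight. Merge across each deleted member that has a successor.

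The cost of a round is at most a constant times the current total weight, and that weight is at least halved. Hence there are $O(\log n)$ rounds, of total cost $O(\sum_j|P_j|^3)$.

Now undo the rounds in reverse order. When $b$ is restored after its predecessor $a\ne0$, merge $U(0,a)$ and $U(a,b)$ to obtain $U(0,b)$. If $a=0$, this matrix is already known. We obtain all the matrices $U(0,j)$ within the same bounds.

*The columns.* Put $U(0,0)=0$. The matrix $A-U(0,j-1)$, restricted to the remaining nodes, is the Schur complement after eliminating $P_1,\dots,P_{j-1}$. We can therefore treat all segments concurrently.

Factorize the block on $P_j$ as $L'D'L'^T$, and invert $L'$. For a later node $x$, let $a_x$ be its row in the Schur complement, restricted to $P_j$. The corresponding row of the factor is $a_xL'^{-T}D'^{-1}$. The rows $a_x$ have at most $\sum_{v\in P_j}k_v$ nonzero positions in total. The cost for the segment is thus
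$$O\Bigl(|P_j|^3+|P_j|\sum_{v\in P_j}k_v\Bigr)=O\Bigl(|P_j|^3+\sum_{v\in P_j}k_v^2\Bigr),$$
in $O(\log^3n)$ steps. Inequality (5) completes the proof. □

**Theorem 5.2.** Under the assumptions of Theorem 4.3, the no-fill factor $L$, the matrix $D$, and the coefficients of the solver for $\rho=2$ can be computed from $M$ with $O(W)$ operations in $O(\log^4n)$ parallel steps.

**Proof:** Partition $T$ into heavy paths [20], by joining each non-leaf node to a son with a largest subtree. A path from a leaf to the root meets at most $1+\log_2n$ heavy paths. We can therefore process them in $O(\log n)$ phases, each after all those hanging below it.

When $P$ is reached, the columns of all its descendants outside $P$ are known. These descendants form complete subtrees. Eliminating them leaves a positive definite matrix $A$ on $P\cup\beta(v_\ell)$, supported on $S$. The first $\ell$ columns and pivots of its factorization are the required ones.

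To form the rows of $A$ in $P$, subtract $L_{xy}D_{yy}L_{x'y}$ from $M_{xx'}$ whenever $x\in P$, $x\le x'$, $y\notin P$ and $x,x'\in\beta(y)$. Each triple $(y,x,x')$ is used for at most one path. These subtractions therefore cost $O(W)$ operations in total and $O(\log n)$ steps per phase.

Now apply Lemma 5.1 to $P$. Its costs add up to $O(W)$, and each phase takes $O(\log^3n)$ steps. Theorem 4.3 then supplies the coefficients. □

## 6. Optimality of the depth

We prove lower bounds for arbitrary linear circuits computing $M_S^{-1}$, with $M_S$ of the form (1). The coefficients may depend on $\Theta$ in any way. By reversal of wires, bounds of the same order follow for the inverse of a Cholesky factor of $M_S$ under any ordering.

### 6.1. The term log ω

We use the dimension measure of Shoup and Smolensky [19], which Kumar and Volk [10] applied to sparse matrix factorizations. Let $\Delta_t(G)$ be the dimension over $\mathbb Q$ of the span of all products of $t$ entries of a real matrix $G$. The following estimate is theirs.

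**Lemma 6.1.** If $G$ has a circuit of size $s$ and depth $q$, then
$$\Delta_t(G)\le\bigl(e\,(1+s/(qt))\bigr)^{qt}.$$

**Proof:** Group the wires by the depth of their heads, with $s_j$ wires in group $j$. A path uses at most one wire of each group. A product of $t$ entries is therefore an integer combination of monomials in the coefficients, of degree at most $t$ in each group. The number of such monomials is
$$\prod_j\binom{s_j+t}{t}\le\prod_j\bigl(e(1+s_j/t)\bigr)^t .$$
The arithmetic-geometric mean inequality gives the claim. □

We need a sparse triangulated graph for which this measure is large. Fix an integer $d\ge4$, and put
$$t=4^d,\qquad i_0=\lceil\log_2d\rceil,\qquad w_i=2^{i+2}.$$
Take a complete 4-ary tree of *blocks*, with levels $i_0,\dots,d$ and its root at level $d$. A block at level $i$ is a clique of $w_i$ nodes, completely joined to its father block. Attach $4^{i_0}$ further nodes, called *sources*, to each block of level $i_0$, joining each of them to the whole block. A block at level $i$ then has $4^i$ sources below it, and there are $t$ sources in all.

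Call this graph $S_d$. Listing the sources first and then the blocks by increasing level gives a perfect ordering. We have $n\le3t$ and $\omega=6\cdot2^d$, and
$$\nu\le t(1+w_{i_0})+\sum_{i=i_0}^d4^{d-i}\cdot3w_i^2\le57\,td. \tag{6}$$

Associate the space $\mathbb R^{w_i}$ with each block of level $i$. Give each source an arbitrary vector in the space of its block. Give each non-root block an arbitrary linear map into the space of its father. Let $g_\sigma\in\mathbb R^{w_d}$ be the image at the root of the vector of source $\sigma$.

**Lemma 6.2.** As the vectors and maps vary, the tensors $\bigotimes_\sigma g_\sigma$ span a subspace of $(\mathbb R^{w_d})^{\otimes t}$ of dimension at least $w_d^{\,t}/2$.

**Proof:** We use Schur–Weyl duality [9, Lectures 4 and 6], which is defined over $\mathbb Q$ and so holds for real spaces. It states that
$$V^{\otimes p}=\bigoplus_{\lambda\vdash p}\mathbb S_\lambda(V)\otimes[\lambda].$$
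Here the $[\lambda]$ are the irreducible representations of the symmetric group. The $GL(V)$-module $\mathbb S_\lambda(V)$ is zero if $\lambda$ has more than $\dim V$ rows, and is irreducible otherwise.

Let $\pi$ be the central idempotent of the group algebra that selects the partitions with at most $k$ rows. It has two properties.

**(a)** *The space $\pi V^{\otimes p}$ is spanned by the images of the maps $A^{\otimes p}$, for $A:\mathbb R^k\to V$.*

Indeed, only partitions with at most $k$ rows occur in $(\mathbb R^k)^{\otimes p}$. For each of them, the images of the maps $\mathbb S_\lambda(A)$ span a $GL(V)$-submodule of $\mathbb S_\lambda(V)$. Taking $A$ of maximum rank shows that this submodule is nonzero whenever $\mathbb S_\lambda(V)$ is.

**(b)** *The kernel of $\pi$ has dimension at most $\binom p{k+1}(\dim V)^p/(k+1)!$.*

If $\lambda$ has more than $k$ rows, then antisymmetrization over $k+1$ positions is nonzero on $[\lambda]$. By irreducibility, its images over all choices of positions span $[\lambda]$. Thus the images of these $\binom p{k+1}$ operators span a space containing $\ker\pi$. Each image has dimension at most $(\dim V)^p/(k+1)!$.

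For a block $u$ at level $i$, let $\pi_u$ be this idempotent with $k=w_i$, acting on the $4^i$ tensor positions of the sources below $u$. Any two such sets of positions are nested or disjoint. By centrality, the operators $\pi_u$ commute. Let $\Pi_u$ be the product of $\pi_v$ over the blocks $v$ strictly below $u$.

We claim that the tensor products of the vectors arriving at $u$ span $\Pi_uV_u^{\otimes4^i}$, where $V_u$ is the space of $u$. At level $i_0$ the vectors are arbitrary, so the claim holds.

Suppose it holds for a son $v$ of $u$. Tensor powers of a map commute with permutations of the positions. By (a), as the map from $V_v$ to $V_u$ also varies, the tensors arriving from $v$ span $\Pi_v\pi_vV_u^{\otimes4^{i-1}}$. The four sons have independent parameters, so their joint span is the tensor product of these four spaces. This proves the claim.

At the root, the span is the range of a product of commuting idempotents. Its codimension is at most the sum of the dimensions of their kernels. By (b), a block at level $i$ accounts for at most the fraction
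$$\frac{\binom{4^i}{w_i+1}}{(w_i+1)!}\le\left(\frac{e^24^i}{(w_i+1)^2}\right)^{w_i+1}\le2^{-w_i}\le2^{-4d}$$
of the whole space. There are at most $4^d$ blocks, so the total fraction is less than $1/2$. □

**Theorem 6.3.** Add to $S_d$ a ground node adjacent to all nodes. Choose positive arc weights that are algebraically independent over $\mathbb Q$, as almost all weights are. For every $K\ge2$, a circuit of size at most $K\nu$ for the inverse of the matrix (1) has depth $\Omega(\log\omega/\log K)$, with an absolute constant.

**Proof:** Let $M$ be this matrix. Its diagonal entries and its entries on the arcs of $S_d$ are obtained from the weights by an invertible rational linear map. They are therefore algebraically independent.

For each function $f$ from the sources to the root block, consider
$$p_f(M)=\prod_\sigma(M^{-1})_{f(\sigma),\sigma}.$$
By algebraic independence, a rational linear relation among these $w_d^{\,t}$ numbers is an identity of rational functions. It therefore holds for every nonsingular symmetric matrix supported on $S_d$.

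Choose vectors and maps as in Lemma 6.2. Let $\widehat L$ be the identity matrix with their negatives inserted in the source-to-block and block-to-father positions. Then $\widehat M=\widehat L\widehat L^T$ is nonsingular and supported on $S_d$.

The columns of $\widehat L^{-1}$ indexed by the root block are unit vectors. Hence $\widehat M^{-1}=\widehat L^{-T}\widehat L^{-1}$ and $\widehat L^{-1}$ agree on the rows of that block. In those rows, column $\sigma$ equals $g_\sigma$. Thus the numbers $p_f(\widehat M)$ are the coordinates of $\bigotimes_\sigma g_\sigma$.

Every rational relation among the $p_f(M)$ is consequently orthogonal to the space of Lemma 6.2. It follows that
$$\Delta_t(M^{-1})\ge w_d^{\,t}/2\ge2^{dt}.$$
If the circuit has depth $q$, Lemma 6.1 and (6) give
$$2^{d/q}\le e\,(1+57K\,d/q).$$
This forces $d/q=O(\log K)$. Since $\omega=6\cdot2^d$, the theorem follows. □

Thus the term $\log\omega/\log\rho$ of Theorem 4.3 has the right dependence on the permitted size as well as on $\omega$.

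### 6.2. The term α(n)

This term follows from a classical bound. A *weak superconcentrator* is an acyclic directed graph with $n$ ordered inputs and $n$ ordered outputs, with the following property. Whenever $i_1<j_1<i_2<\dots<i_k<j_k$, there are $k$ node-disjoint paths from the inputs $\{i_a\}$ to the outputs $\{j_b\}$. Weak superconcentrators with $O(n)$ arcs have depth $\Omega(\alpha(n))$ ([7]; see also [17]).

**Proposition 6.4.** Let $S$ be the path $0,1,\dots,n$, with unit weights and ground node $0$. For fixed $K$, a circuit of size at most $K\nu$ for $M_S^{-1}$ has depth $\Omega(\alpha(n))$.

**Proof:** Here $\nu=2n-1$ and $(M_S^{-1})_{ij}=\min\{i,j\}$. For interlacing indices as above, consider the matrix $(\min\{i_a,j_b\})_{a,b}$. Replace each column except the first by its difference with the preceding one. The result is lower triangular, with diagonal $i_1,\ i_2-j_1,\ \dots,\ i_k-j_{k-1}$, so the rank is $k$.

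If fewer than $k$ nodes separated these inputs from these outputs in the circuit, the rank would be smaller. By Menger's theorem, the circuit is a weak superconcentrator. □

**Corollary 6.5.** Fix a sufficiently large constant $K$, and let $2\le\omega\le n$. Consider the preconditioners (1) on triangulated graphs with at most $n$ nodes and clique number at most $\omega$. In the worst case, the least depth of a circuit of size at most $K\nu$ for $M_S^{-1}$ is
$$\Theta(\log\omega+\alpha(n)).$$

**Proof:** Theorem 4.3 gives the upper bound, and Proposition 6.4 gives $\Omega(\alpha(n))$. For large $\omega$, take the largest $d$ with $3\cdot4^d\le\omega$. Then $S_d$ satisfies both restrictions, and Theorem 6.3 gives $\Omega(\log\omega)$. The larger of the two lower bounds is at least half their sum. □

## 7. Conclusion

The no-fill factor of a brother-connected tree, or of any triangulated graph, can be computed in polylogarithmically many steps with the sequential operation count, up to a constant. Its inverse can be applied at linear cost by $O(\log\omega+\alpha(n))$ sparse products, and this is optimal over triangulated graphs.

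The lower bound $\Omega(\alpha(n))$ already holds for BCTs of depth one. The lower bound $\Omega(\log\omega)$ uses more general triangulated graphs, and we leave open whether the term $\log h$ can be reduced for BCTs of growing depth. We have not studied numerical stability, and the dense inversion used in Section 5 is of theoretical interest only.
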